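\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Xf}{\mathcal{X}_{\mathrm{feas}}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\LARGE \bf Exact Interval Tests and Saturation Filters for Control
Barrier Functions with Dependent Constraint Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feasibility of a control barrier function safety filter reduces to interval
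comparisons when the input-space constraint directions are linearly
independent and the actuator limits act on them separately. We study linear
systems with affine safety functions and polyhedral input sets without
either assumption. We give a necessary and sufficient condition for bound
propagation along $k$ working directions to decide feasibility for all
values of the bounds. When it holds, $k$ rounds and $4k^3$ operations
suffice, although the feasibility domain may have exponentially many facets.
Among tests built from minima and positive linear combinations, the least
size for $q$ directions and a fixed number $m\geq2$ of inputs is $O(q^m)$,
and it is $\Theta(q^m)$ for almost every set of directions. For supersolvable
directions, $m$ saturations give a feasible input with lexicographically
least correction. For arbitrary directions and any positive definite weight,
$O(q^m)$ nested saturations give the exact optimizer of the filter.
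\end{abstract}

\section{Introduction}

A safety filter replaces a nominal input by the nearest input that satisfies
a list of control barrier function (CBF) or high-order CBF (HOCBF)
inequalities \cite{Ames,XiaoBelta}. Several such inequalities and the
actuator limits need not have a common solution. One therefore wants a
formula for the states at which the underlying quadratic program (QP) is
feasible, and a formula for a safe input at those states.

Mousavi, Cohen, Mestres, and Ames \cite[Thm.~2]{MCMA} group constraints with
parallel input-space normals. If the resulting directions are linearly
independent and the attainable directional inputs form a box, the QP is
feasible exactly when one interval per direction is nonempty. For other
input sets, their condition is that a box meets the attainable set, which is
again a feasibility problem. The certificate of \cite{Sah} allows general
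normals but solves a convex program at each state. Vertex tests for regions
appear in \cite{Vertices}. Dependence among the directions is the usual
case: with a box of actuator limits, one safety normal that involves two
inputs already produces it.

Closed-form filters are available when the cost is matched to independent
directions \cite{CLA}, \cite[Thm.~6]{MCMA}, \cite{Menner}. Conditions under
which a correction based on the violated constraints is optimal are given in
\cite{Goel}, and finite-step algorithms for one CBF with actuator limits in
\cite{Autenrieb}. The general explicit solution in \cite{Mestres} partitions
the state space.

Several ideas used here come from other fields. Fourier--Motzkin elimination
decides any linear system, but it creates new directions \cite{Schrijver}.
Propagation along fixed directions is known to be exact for difference
constraints on complete or chordal graphs \cite{Dechter,Bliek} and for
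octagonal constraints \cite{Mine}. Our closure condition is related to closed
subsets of root systems \cite{Bourbaki} and to locally consistent systems of
halfspaces \cite{Yoshinaga}. Tracking the linear forms that a formula
produces is a standard method for tropical circuits \cite{JerrumSnir,Jukna}.
To our knowledge, neither the characterization for arbitrary real directions
nor the sharp size bound below has appeared before.

We assume constant input-space normals and a polyhedral input set. Our
contributions are as follows.
\begin{itemize}
\item We determine exactly when interval tests along a given set of $k$
directions decide feasibility for all bounds. In that case $k$ rounds of
propagation suffice, whatever the coefficients
(Theorem~\ref{thm:main}). The interval test of \cite[Thm.~2]{MCMA} is the
case in which nothing is propagated.

\item Within the class of tests built from minima and positive combinations,
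we show that the optimal size is $\Theta(q^m)$ for almost all $q$ directions
in fixed dimension $m\geq2$. For $2m$ directions in general position it is
exponential in $m$ (Theorem~\ref{thm:size}).

\item We show that a triangular filter with $m$ saturations works for all
feasible bounds exactly when the directions are supersolvable
(Theorem~\ref{thm:triangular}). We also write the QP optimizer as nested
saturations for all directions and weights, at a cost that is polynomial for
fixed $m$ (Theorem~\ref{thm:qp}).
\end{itemize}

\section{Problem Formulation}

\noindent\textbf{Notation.}
We write $e_i$ for a standard basis vector and put
$\sat_{[l,r]}(z)=\min\{\max\{z,l\},r\}$, also when $l>r$ or an endpoint is
infinite. The support of a vector is the set of its nonzero coordinates. We
use $0\cdot\infty=0$, $\min\emptyset=+\infty$, and $\max\emptyset=-\infty$.

Let $\dot x=Ax+Bu$, with $x\in\R^n$ and $u$ in a nonempty polyhedron
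$\mathcal U\subseteq\R^m$. Let $h_1,\dots,h_p$ be affine safety functions of
finite relative degrees $r_i$. For gains $\alpha_{i,j}>0$, set
$\psi_{i,0}=h_i$ and
$\psi_{i,j}=\dot\psi_{i,j-1}+\alpha_{i,j}\psi_{i,j-1}$. The HOCBF-admissible
set is the polyhedron
\[
\mathcal S=\{x:\psi_{i,j}(x)\geq0\text{ for all }i\text{ and }j<r_i\}.
\]
The condition $\psi_{i,r_i}\geq0$ reads $\ell_i^\top u+\beta_i(x)\geq0$, with
$\ell_i\neq0$ constant and $\beta_i$ affine. Let $\mathcal F(x)$ be the set
of $u\in\mathcal U$ satisfying these $p$ inequalities. For $G\succ0$ and a
nominal input $u_d$, the filter is
\begin{equation}
u^\star(x)=\argmin_{u\in\mathcal F(x)}\;(u-u_d(x))^\top G(u-u_d(x)),
\label{eq:qp}
\end{equation}
and it is defined on $\Xf=\{x:\mathcal F(x)\neq\emptyset\}$.

We group the HOCBF rows \emph{and} the nonzero actuator rows into parallel
families. This gives pairwise nonparallel directions $v_1,\dots,v_q$, which
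may be dependent. Put $V=\{\pm v_1,\dots,\pm v_q\}$. For $a\in V$, let
$s_a(x)$ be the tightest upper bound on $a^\top u$ imposed by its family.
Then $\mathcal F(x)=P(s(x))$, where
\begin{equation}
P(s)=\{u:a^\top u\leq s_a\text{ for all }a\in V\}.
\label{eq:P}
\end{equation}
Each $s_a(\cdot)$ is a minimum of affine functions or is identically
$+\infty$. Operation counts below start from $s$; forming $s$ takes one pass
through the constraints.

For independent directions, $P(s)\neq\emptyset$ if and only if
\begin{equation}
\min_{a\in V}(s_a+s_{-a})\geq0.
\label{eq:old}
\end{equation}
This is parts (i) and (iii) of \cite[Thm.~2]{MCMA}. For part (iii), replace
$\mathcal U$ by the inputs whose directional values lie in the attainable
box, which leaves $\Xf$ unchanged.

To describe all tests of this kind, we define an \emph{interval program} to
be a finite sequence of quantities that starts with the $s_a$. Each further
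quantity has the form
\begin{equation}
\min\{y,y'\}\qquad\text{or}\qquad\alpha y+\beta y',
\label{eq:ops}
\end{equation}
where $y,y'$ are earlier quantities and $\alpha,\beta>0$ are real constants.
The last quantity is the output $\varphi(s)$. Operations that do not feed the
output are discarded, and the \emph{size} is the number that remain. The
program is \emph{exact} if
\[
P(s)\neq\emptyset\iff\varphi(s)\geq0\qquad\text{for all }s\in\R^V.
\]
It then gives the explicit description $\Xf=\{x:\varphi(s(x))\geq0\}$
(Lemma~\ref{lem:zeroone} covers infinite bounds). The test \eqref{eq:old},
lists of Farkas inequalities, and Fourier--Motzkin elimination are all
interval programs. Let $\tau(V)$ be the least size of an exact one.

\begin{problem}
For arbitrary directions, decide along which working directions an exact
interval program exists, and estimate $\tau(V)$. Construct saturation filters
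that return an element of $\mathcal F(x)$ whenever one exists.
\end{problem}

The following example explains why we allow nested expressions and not only
lists of halfspaces.

\begin{example}
\label{ex:budget}
Let $\dot x=u\in\R^m$, with limits $u_i\geq-1$, safety functions
$x_1,\dots,x_m$ and $1-\sum_ix_i$, and unit gains. The constraints are
$u_i\geq\max\{-x_i,-1\}$ and $\sum_iu_i\leq1-\sum_ix_i$. Hence
\[
\Xf=\Big\{x:\sum_i\max\{0,x_i-1\}\leq1\Big\}.
\]
This set is described by the inequalities $\sum_{i\in I}(x_i-1)\leq1$ with
$I\neq\emptyset$. At the point with $x_i=1+1/|I|$ on $I$ and $x_i=0$
elsewhere, only the inequality for $I$ is tight. Thus one direction beyond
the coordinate axes produces $2^m-1$ facets, while the nested test has linear
size.
\end{example}

\section{Feasibility with Dependent Directions}

We first reduce exactness of a program to a statement about supports. We then
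use this reduction to characterize the admissible working directions and to
bound the size of exact tests.

For $\mu\in\R^V$, put $\sigma(\mu)=\sum_{a\in V}\mu_aa$. A \emph{relation} is
a nonzero $\mu\geq0$ with $\sigma(\mu)=0$. A \emph{positive circuit} is an
inclusion-minimal support $C$ of a relation, and $\lambda^C$ denotes a
relation with that support.

Every linear dependence on $C$ is a multiple of $\lambda^C$. Otherwise,
adding a suitable multiple of it to $\lambda^C$ would give a relation with
smaller support. In particular, $C$ has rank $|C|-1$, so $|C|\leq m+1$. The
positive circuits of size two are the opposite pairs $\{a,-a\}$, and larger
ones contain no such pair. The following fact is classical.

\begin{lemma}
\label{lem:farkas}
For $s\in(\R\cup\{+\infty\})^V$, the set $P(s)$ is nonempty if and only if
$(\lambda^C)^\top s\geq0$ for every positive circuit $C$.
\end{lemma}

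\begin{proof}
Apply Farkas' lemma \cite{Schrijver} to the finite bounds. Every relation is
a sum of relations of minimal support, as one sees by repeatedly subtracting
the largest admissible multiple of some $\lambda^C$.
\end{proof}

Each quantity $y$ of a program equals $\min_{\mu\in\M(y)}\mu^\top s$ for a
finite set $\M(y)$ of nonzero, nonnegative \emph{multipliers}, defined by
\begin{align*}
\M(s_a)&=\{e_a\},\\
\M(\min\{y,y'\})&=\M(y)\cup\M(y'),\\
\M(\alpha y+\beta y')&=\alpha\M(y)+\beta\M(y').
\end{align*}
Here the last sum is a Minkowski sum.

\begin{lemma}
\label{lem:zeroone}
An interval program is exact if and only if
\begin{enumerate}
\item[(a)] every member of $\M(\varphi)$ is a relation, and
\item[(b)] every positive circuit contains the support of some member of
$\M(\varphi)$.
\end{enumerate}
An exact program remains correct when some bounds are $+\infty$. Moreover,
$\sigma$ is constant on $\M(y)$ for each of its quantities $y$.
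\end{lemma}

\begin{proof}
Suppose the program is exact. The bounds $s_a=a^\top u$ are feasible for
every $u$. Hence $\sigma(\mu)^\top u\geq0$ for all $u$ and all
$\mu\in\M(\varphi)$, which gives (a). Next fix $C$, and let $s_a=-1$ on $C$
and $s_a=L$ elsewhere. These bounds are infeasible, so $\mu^\top s<0$ for
some $\mu\in\M(\varphi)$. For large $L$, such a $\mu$ is supported in $C$.
This gives (b).

Conversely, assume (a) and (b), and allow infinite bounds. If $u\in P(s)$,
then $\mu^\top s\geq\sigma(\mu)^\top u=0$ for every $\mu\in\M(\varphi)$. If
$P(s)=\emptyset$, then $(\lambda^C)^\top s<0$ for some $C$. The multiplier
supplied by (b) is a relation on $C$, and hence a positive multiple of
$\lambda^C$. Therefore $\varphi(s)<0$.

For the last claim, work backward from the output, where $\sigma=0$. If
$\sigma$ is constant on a union, it is constant on both parts. If it is
constant on $\alpha\M(y)+\beta\M(y')$, fixing a member of either summand
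shows that it is constant on the other.
\end{proof}

We call the constant value of $\sigma$ on $\M(y)$ the \emph{label} of $y$. A
quantity with label $d$ is an upper bound on $d^\top u$ over $P(s)$. Thus
every exact program propagates bounds along some set of directions.

\subsection{Propagation Along Working Directions}

Let $W\supseteq V$ consist of $k$ pairwise nonparallel directions and their
negatives. The choice $W=V$ is allowed. We call $c\in W$ a \emph{chord} of
two linearly independent elements $a,b\in W$ if
\[
c=\alpha a+\beta b\qquad\text{with }\alpha,\beta>0.
\]
A subset of $W$ is \emph{closed} if it contains all chords of its pairs. Let
$\cl_W(C)$ be the smallest closed set containing $C$. We say that $W$
\emph{resolves} $V$ if $\cl_W(C)$ contains an opposite pair for every
positive circuit $C$ of $V$. This property involves only the directions, and
it is unaffected by rescaling them.

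For each pair $\{a,b\}$ that has a chord, select any one chord
$c(a,b)=\alpha_{ab}a+\beta_{ab}b$. Let $s^0$ equal $s$ on $V$ and $+\infty$
on $W\setminus V$, and iterate
\begin{equation}
s^{t+1}_c=\min\Big\{s^t_c,\;
\min_{c(a,b)=c}\big(\alpha_{ab}s^t_a+\beta_{ab}s^t_b\big)\Big\}.
\label{eq:prop}
\end{equation}
After $k$ rounds, apply the interval test to the new bounds:
\begin{equation}
\varphi_W(s)=\min_{a\in W}\big(s^k_a+s^k_{-a}\big).
\label{eq:phiW}
\end{equation}
Once the operations on quantities that are identically $+\infty$ are removed,
this is an interval program. A round has at most $2k(k-1)$ updates of two
operations each. The size is therefore at most $4k^2(k-1)+2k-1\leq4k^3$.

Our main result states that this single procedure succeeds whenever any
interval program along $W$ does.

\begin{theorem}[Exact interval test]
\label{thm:main}
For every $V$ and every $W\supseteq V$ as above, the following are
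equivalent:
\begin{enumerate}
\item[(i)] $W$ resolves $V$.
\item[(ii)] For all $s\in(\R\cup\{+\infty\})^V$, the set $P(s)$ is nonempty
if and only if $\varphi_W(s)\geq0$.
\item[(iii)] There is an exact interval program whose nonzero labels are all
parallel to elements of $W$.
\end{enumerate}
In this case,
\begin{equation}
\Xf=\{x:\varphi_W(s(x))\geq0\}.
\label{eq:Xfeas}
\end{equation}
If $\nu(V)$ is the least number of directions in a set that resolves $V$,
then
\begin{equation}
\nu(V)-q\leq\tau(V)\leq4\nu(V)^3.
\label{eq:nutau}
\end{equation}
\end{theorem}

\begin{proof}
Assume (i). By induction on $t$, every multiplier $\mu$ of $s^t_a$ satisfies
$\sigma(\mu)=a$. Hence condition (a) of Lemma~\ref{lem:zeroone} holds for
$\varphi_W$. To check (b), fix a positive circuit $C$ and put
\[
K_t=\{a\in W:s^t_a\text{ has a multiplier supported in }C\}.
\]
Then $K_0=C$ and $K_t\subseteq K_{t+1}$. Also, $K_{t+1}$ contains the
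selected chord of every pair in $K_t$ that has one.

Suppose $K_t$ has no opposite pair. By (i) it is not closed, so some
$a,b\in K_t$ have a chord $c\notin K_t$. Choose such a pair with the smallest
angle. No chord $a'$ of this pair lies in $K_t$, since $c$ would then be a
chord of $\{a,a'\}$ or of $\{a',b\}$, and both have a smaller angle.
Therefore $c(a,b)\in K_{t+1}\setminus K_t$.

The sets $K_t$ thus grow strictly until they contain an opposite pair. Any
$k+1$ elements of $W$ contain one, so $K_k$ does. Adding the two
corresponding multipliers gives a member of $\M(\varphi_W)$ supported in $C$.
Lemma~\ref{lem:zeroone} now yields (ii).

Statement (ii) implies (iii), because the labels of $\varphi_W$ lie in
$W\cup\{0\}$.

Assume (iii), and suppose that $K=\cl_W(C)$ has no opposite pair for some
positive circuit $C$. We claim that every quantity with a multiplier
supported in $C$ has a label that is a positive multiple of an element of
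$K$. This holds for the inputs. A minimum inherits the multiplier and the
label from one operand. For a sum, both operands have multipliers supported
in $C$, because multipliers are nonnegative. By induction, their labels are
positive multiples of some $a,b\in K$, and $a\neq-b$. If $a=b$, the claim
follows. Otherwise the new label is a positive combination of two independent
vectors. By (iii) it is a positive multiple of a chord of $a$ and $b$, and
that chord lies in $K$.

By Lemma~\ref{lem:zeroone}, the output has label zero and a multiplier
supported in $C$. This contradicts the claim and proves (i).

Equation \eqref{eq:Xfeas} follows from (ii) and \eqref{eq:P}. Exact programs
exist by Lemma~\ref{lem:farkas}. Adjoining to $V$ the directions of the
labels of a smallest one gives a set with at most $q+\tau(V)$ directions that
satisfies (iii). This proves the left inequality in \eqref{eq:nutau}. The
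right one is the size bound for $\varphi_W$.
\end{proof}

The number of rounds is independent of the coefficients and of the distance
to infeasibility. The reason is that \emph{any} relation derived from a
circuit is proportional to the circuit's own relation. Propagation therefore
only has to reach an opposite pair, and it need not converge.

\begin{corollary}
\label{cor:classes}
The set $V$ resolves itself, so that \eqref{eq:Xfeas} holds with $W=V$, in
each of the following cases:
\begin{enumerate}
\item[(i)] The directions are linearly independent.
\item[(ii)] The directions span a plane.
\item[(iii)] After rescaling, $V$ is a reduced crystallographic root system.
Examples are $D_m=\{\pm e_i\pm e_j:i<j\}$ and $B_m=D_m\cup\{\pm e_i\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), all positive circuits are opposite pairs. In (ii), the remaining ones
are triples $\{a,b,c\}$, and $-c$ is a chord of $a$ and $b$.

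For (iii) we use a classical argument \cite[Ch.~VI, \S1]{Bourbaki}. Roots
have integer coordinates in a basis of simple roots, so $\lambda^C$ can be
taken integral. Choose a shortest nonempty list $a_1,\dots,a_r$ in $\cl_V(C)$,
with repetitions allowed, that sums to zero. Then $a_1^\top a_i<0$ for some
$i$. Two roots with negative inner product are opposite or sum to a root. In
the second case $a_1+a_i$ is a chord, and it shortens the list. Hence
$a_i=-a_1$.
\end{proof}

In case (i) there are no chords, and \eqref{eq:phiW} is exactly
\eqref{eq:old}. Case (ii) covers every two-input system with any polyhedral
input set. By contrast, the directions $e_1,e_2,e_3,e_1+e_2+e_3$ do not
resolve themselves: the circuit $\{-e_1,-e_2,-e_3,e_1+e_2+e_3\}$ is closed.
Every exact interval program for them must use an additional direction.

\begin{remark}
The final bounds need not be attained on $P(s)$. For $V=W=D_4$, put finite
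bounds only on $e_1\pm e_2$ and $e_3\pm e_4$. No update changes anything,
although $u_1+u_3$ is bounded above. Theorem~\ref{thm:main} concerns only the
sign of $\varphi_W$.
\end{remark}

\begin{remark}
The proof never uses how $s$ depends on $x$. Hence \eqref{eq:Xfeas} also
holds for nonlinear control-affine systems and nonlinear class-$\mathcal K$
gains, provided that the input-space directions are constant.
\end{remark}

\subsection{The Size of an Exact Test}

We now ask how large a test must be when the directions have no special
structure. Directions in $\R^m$ are in \emph{general position} if any $m$ of
them are independent. Put
\[
\kappa_m=\sum_{j=1}^{m-1}j!\,(m-1)^j.
\]

\begin{theorem}[Optimal size]
\label{thm:size}
Let $m\geq2$ and $q\geq m+1$, and suppose the directions span $\R^m$.
\begin{enumerate}
\item[(i)] Always, $\tau(V)\leq2m\sum_{j=1}^m\binom qj$.
\item[(ii)] If the directions are in general position, then
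\[
\tau(V)\geq\Big(\frac{q}{m+1}\Big)^{\lfloor m/2\rfloor+1}.
\]
\item[(iii)] For Lebesgue-almost every $(v_1,\dots,v_q)$,
\[
\tau(V)\geq\frac{1}{(m+1)\kappa_m^2}\binom qm .
\]
\end{enumerate}
In particular, $\tau(V)=\Theta(q^m)$ for almost every $V$, with constants
that depend only on $m$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Choose a vector $d$ outside the span of any $m-1$
directions. For each index set $I$ of a basis, write $d=\sum_{i\in I}c_ia_i$
with $c_i>0$ and $a_i=\pm v_i$. Put
\[
y_I^+=\sum_{i\in I}c_is_{a_i},\qquad y_I^-=\sum_{i\in I}c_is_{-a_i}.
\]
Let $\varphi$ be the minimum of $\min_Iy_I^++\min_Iy_I^-$ and of all
$(\lambda^C)^\top s$ with $|C|\leq m$. Every multiplier of $\varphi$ is a
relation, and circuits of size at most $m$ are covered directly.

A positive circuit $C$ of size $m+1$ spans $\R^m$ and has a strictly positive
relation, so its conic hull is $\R^m$. By Carath\'eodory's theorem and the
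choice of $d$, each of $d$ and $-d$ is a positive combination of a basis
contained in $C$. Thus some $y_I^++y_{I'}^-$ has its multiplier supported in
$C$, and Lemma~\ref{lem:zeroone} gives exactness. Each nonempty index set of
size at most $m$ is charged at most $2m$ operations, which proves (i).

\emph{A counting bound.} Assume general position, and fix $1\leq r\leq m-1$.
Say that an index set $I$ \emph{represents} a vector $d$ if $|I|\leq r$ and
$d=\sum_{i\in I}c_iv_i$ with all $c_i\neq0$. Suppose that no vector is
represented by more than $\kappa$ sets. We show that
\begin{equation}
\kappa^2\,\tau(V)\geq\binom{q}{r+1}\Big/\binom{m+1}{r+1}.
\label{eq:count}
\end{equation}

Take an exact program and an index set $T$ of size $m+1$. With suitable
signs, the directions in $T$ form a positive circuit $C$. By
Lemma~\ref{lem:zeroone}, the output has a multiplier with support $C$.
Consider the first quantity that has a multiplier supported in $C$ with more
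than $r$ nonzero entries. It is neither an input nor a minimum. It is
therefore a sum, and the multiplier equals $\alpha\mu'+\beta\mu''$, where
$\mu'$ and $\mu''$ are supported in $C$ and have at most $r$ nonzero entries
each.

Since $C$ has no opposite pair, the index sets $I'$ and $I''$ of $\mu'$ and
$\mu''$ represent the labels of the two operands. They satisfy
$I'\cup I''\subseteq T$ and $|I'\cup I''|\geq r+1$. The labels do not depend
on $T$, so one operation gives rise to at most $\kappa^2$ such unions. Each
union lies in at most $\binom{q-r-1}{m-r}$ sets $T$. Hence
\[
\binom{q}{m+1}\leq\kappa^2\,\tau(V)\binom{q-r-1}{m-r},
\]
which is \eqref{eq:count}.

\emph{General position.} Take $r=\lfloor m/2\rfloor$. Two different sets
representing one vector would give a dependence among at most $m$ directions.
Thus $\kappa=1$. The right side of \eqref{eq:count} is a product of $r+1$
factors, each at least $q/(m+1)$. This proves (ii).

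\emph{Almost every configuration.} Take $r=m-1$. Distinct sets
$I_1,\dots,I_m$ of equal size form a \emph{sunflower} with core $K$ if all
their pairwise intersections equal $K$. The Erd\H{o}s--Rado theorem
\cite{ErdosRado} states that any family of more than $j!(m-1)^j$ sets of size
$j$ contains such a sunflower. Write $E_I=\spn\{v_i:i\in I\}$. We claim that
almost every configuration is in general position and satisfies
\begin{equation}
E_{I_1}\cap\dots\cap E_{I_m}=E_K
\label{eq:sunflower}
\end{equation}
for every sunflower whose sets have size at most $m-1$.

There are finitely many sunflowers, so fix one and draw the directions as
independent Gaussian vectors. General position holds almost surely. Let
$X_i=E_{I_1}\cap\dots\cap E_{I_i}\supseteq E_K$, and condition on the vectors
indexed by $I_1\cup\dots\cup I_i$. If $X_i\neq E_K$, fix
$z\in X_i\setminus E_K$. The vectors indexed by $I_{i+1}\setminus K$ are
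still independent Gaussians, and $|I_{i+1}|+1\leq m$. Almost surely,
therefore, $z\notin E_{I_{i+1}}$, and so $\dim X_{i+1}<\dim X_i$. Since
$\dim X_1\leq m-1$, we obtain \eqref{eq:sunflower}.

Now suppose that all sets of a sunflower represent the same vector $d$. Then
$d\in E_K$ with $K\subsetneq I_1$. This is impossible, because the expansion
of $d$ in the independent vectors indexed by $I_1$ is unique and has no zero
coefficient. Hence at most $j!(m-1)^j$ sets of size $j\geq1$ represent $d$.
Only the empty set represents $0$. We may therefore take $\kappa=\kappa_m$ in
\eqref{eq:count}, which proves (iii).
\end{proof}

Consider $m$ independent safety directions together with a box of actuator
limits, the situation of \cite[Thm.~2(ii)]{MCMA}. If these $2m$ directions
are in general position, part (ii) and $(1+1/m)^{m+1}\leq4$ give
\[
\tau(V)\geq2^{(m-1)/2}.
\]
An interval program that is correct for all safety bounds and actuator limits
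is then exponentially large. In the aligned case, \eqref{eq:old} has linear
size.

A test in the state space could begin with arbitrary affine functions of $x$
in place of the bounds $s_a$. The next result shows that this does not help
in general.

\begin{corollary}
\label{cor:state}
Let $V$ be as in Theorem~\ref{thm:size}(ii) or (iii). Consider the plant
$\dot\xi=u$, $\dot\omega=0$, with state $x=(\xi,\omega)\in\R^m\times\R^V$,
unrestricted inputs, safety functions $\omega_a-a^\top\xi$ for $a\in V$, and
unit gains. Suppose $\Xf=\{x:\varphi(x)\geq0\}$, where $\varphi$ is obtained
from arbitrary affine functions of $x$ by $N$ operations \eqref{eq:ops}. Then
$2(N+1)$ is at least the corresponding lower bound of
Theorem~\ref{thm:size}.
\end{corollary}

\begin{proof}
Set $\xi=0$, so that $s=\omega$. Define the sets $\M(y)$ as before, starting
from the linear parts of the affine functions. The output is a minimum of
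functions $\mu^\top s+c$ with $\mu\in\M(\varphi)$. Each of them is
nonnegative at $s_a=a^\top u+\delta_a$, for all $u$ and all $\delta\geq0$.
Hence $c\geq0$, $\mu\geq0$, and $\sigma(\mu)=0$. As in
Lemma~\ref{lem:zeroone}, every positive circuit is the support of a member of
$\M(\varphi)$, and $\sigma$ is constant on each $\M(y)$.

Let $\underline\mu(y)$ be the entrywise minimum of $\M(y)$, and put
$\M'(y)=\M(y)-\underline\mu(y)$. These sets are nonnegative, and $\sigma$ is
constant on each. An affine function has $\M'=\{0\}$, and the rule for sums
is unchanged. For $y=\min\{y',y''\}$,
\[
\M'(y)=(\M'(y')+\delta')\cup(\M'(y'')+\delta'')
\]
with fixed $\delta',\delta''\geq0$. Finally,
$\M(\varphi)=\M'(\varphi)+\underline\mu(\varphi)$ with
$\underline\mu(\varphi)\geq0$. We count this shift as one more operation.

Apply the argument for \eqref{eq:count} to these sets. The first support in
$C$ of size greater than $r$ arises at a sum, at a minimum, or at the final
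shift. A sum gives rise to at most $\kappa^2$ unions, as before. In the other
two cases, the union consists of a set representing a fixed vector and the
index set of a fixed shift, which leaves at most $2\kappa$ possibilities. So
\eqref{eq:count} holds with $2(N+1)$ in place of $\tau(V)$.
\end{proof}

\begin{remark}
These lower bounds concern fixed formulas built from \eqref{eq:ops}. They do
not apply to algorithms that branch. Nor do they apply to circuits that may
subtract intermediate results, which form a different model
\cite{HertrichSering,Virtual}.
\end{remark}

\section{Explicit Filters and Persistent Feasibility}

We give two filters. The first uses $m$ saturations and requires structure.
The second solves \eqref{eq:qp} for all directions and weights, at a higher
cost.

\subsection{A Triangular Filter}

Fix a basis $w_1,\dots,w_m$ of the input space. The \emph{level} of a nonzero
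vector $a$ is the largest $j$ with $a^\top w_j\neq0$. Rescale the directions
of $W$, together with their bounds, so that $a^\top w_j=\pm1$ at level $j$.
Let $W_j$ be the set of elements of level $j$ with $a^\top w_j=1$. We
consider the condition
\begin{equation}
\begin{gathered}
a-b\text{ is parallel to an element of }W\\
\text{for all $j$ and all distinct }a,b\in W_j.
\end{gathered}
\label{eq:ss}
\end{equation}
Direction sets that admit such a basis are called \emph{supersolvable}
\cite{Stanley,BEZ}. For them, Fourier--Motzkin elimination creates no new
directions.

Start from $s^0$ and let $j=m,m-1,\dots,2$. For each ordered pair of distinct
$a,b\in W_j$, write $a-b=\rho c$ with $\rho>0$ and $c\in W$, and update
\begin{equation}
s_c\leftarrow\min\{s_c,(s_a+s_{-b})/\rho\}.
\label{eq:sweep}
\end{equation}
This sweep has at most $k^2$ updates. Call its result $\hat s$. Starting from
$u^0=u_d$, define, for $j=1,\dots,m$,
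\begin{equation}
\begin{aligned}
\underline\zeta_j&=\max_{a\in W_j}(-\hat s_{-a}-a^\top u^{j-1}),\\
\overline\zeta_j&=\min_{a\in W_j}(\hat s_a-a^\top u^{j-1}),\\
\zeta_j&=\sat_{[\underline\zeta_j,\overline\zeta_j]}(0),\qquad
u^j=u^{j-1}+\zeta_jw_j.
\end{aligned}
\label{eq:tri}
\end{equation}

\begin{theorem}[Triangular saturation filter]
\label{thm:triangular}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose \eqref{eq:ss} holds. Then $P(s)\neq\emptyset$ if and only
if $\hat s_a+\hat s_{-a}\geq0$ for all $a\in W$. In that case $u^m\in P(s)$,
and $(|\zeta_1|,\dots,|\zeta_m|)$ is lexicographically least among all
coefficient vectors $\zeta$ with $u_d+\sum_j\zeta_jw_j\in P(s)$.
\item[(ii)] Suppose $W=V$ and \eqref{eq:ss} fails for the chosen basis. Then
there are $u_d$ and $s\in(\R\cup\{+\infty\})^V$ with $P(s)\neq\emptyset$ such
that \eqref{eq:tri} returns a point outside $P(s)$ for every choice of bounds
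$\hat s$ that are valid on $P(s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), each update is implied by the current inequalities. Hence all points
of $P(s)$ satisfy the bounds $\hat s$, and the interval test is necessary.

Assume that the test holds. We show by induction that $u^j$ satisfies the
bounds $\hat s$ of level at most $j$. Let $a,b\in W_j$ be distinct. The
vector $a-b=\rho c$ has level below $j$, and the bounds of level $j$ are
final when they are used in \eqref{eq:sweep}. The induction hypothesis gives
\[
(a-b)^\top u^{j-1}\leq\rho\hat s_c\leq\hat s_a+\hat s_{-b}.
\]
For $a=b$, the outer inequality is the interval test. Together these
inequalities say that $\underline\zeta_j\leq\overline\zeta_j$. Thus $u^j$
satisfies the bounds of level $j$. Moving along $w_j$ does not affect the
lower levels, which completes the induction. Since $\hat s\leq s$ on $V$, we
have $u^m\in P(s)$.

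Any point of $P(s)$ whose first $j-1$ coefficients are
$\zeta_1,\dots,\zeta_{j-1}$ has its $j$th coefficient in
$[\underline\zeta_j,\overline\zeta_j]$. The unique element of least absolute
value in this interval is $\zeta_j$. This proves lexicographic minimality.

For (ii), take $a,b\in W_j$ that violate \eqref{eq:ss}. Set
$s_{\pm a}=s_{\pm b}=0$ and all other bounds to $+\infty$. A linear function
is bounded above on the subspace $P(s)$ only if its normal lies in
$\spn\{a,b\}$. The vectors of level below $j$ in that plane are the multiples
of $a-b$, and none of them belongs to $V$. All valid bounds of level below
$j$ are therefore infinite, so $\zeta_1=\dots=\zeta_{j-1}=0$. Since
$(a-b)^\top w_i=0$ for $i\geq j$, we get $(a-b)^\top u^m=(a-b)^\top u_d$. Any
$u_d$ for which this is nonzero gives $u^m\notin P(s)$.
\end{proof}

The filter leaves a feasible nominal input unchanged, and the order of the
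basis specifies which corrections are avoided first. In general it is not the
optimizer of \eqref{eq:qp}. If the directions form a basis and the $w_j$ are
the dual basis, it is the componentwise saturation of \cite[Thm.~6]{MCMA}. By
Theorem~\ref{thm:main}, part (i) also shows that a supersolvable $W$ resolves
every $V\subseteq W$.

\subsection{The Exact Optimizer}

Seidel's recursion \cite{Seidel} solves a problem without its last
constraint. If that constraint is violated, it solves the problem again on
the constraint's boundary. For \eqref{eq:qp}, we observe that one saturation
can replace this branch.

Write $\sat_j=\sat_{[-s_{-v_j},\,s_{v_j}]}$. For an index set $J$ of
independent directions, let $E_J=\spn\{v_i:i\in J\}$ and $N_J=E_J^\perp$. If
$v_j\notin E_J$, define the constant vector
\[
w_{J,j}=\argmin\{z^\top Gz:z\in N_J,\ v_j^\top z=1\}.
\]
For $J\subseteq\{j+1,\dots,q\}$, define maps $R_{J,j}$ recursively. Put
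$R_{J,0}(y)=y$, and put $R_{J,j}=R_{J,j-1}$ if $v_j\in E_J$. Otherwise, put
\begin{equation}
\begin{aligned}
\theta&=\sat_j\big(v_j^\top R_{J,j-1}(y)\big),\\
R_{J,j}(y)&=R_{J\cup\{j\},j-1}\big(y+(\theta-v_j^\top y)w_{J,j}\big).
\end{aligned}
\label{eq:rec}
\end{equation}

\begin{theorem}[Nested saturation formula]
\label{thm:qp}
For arbitrary directions and every $G\succ0$,
\[
u^\star(x)=R_{\emptyset,q}(u_d(x))\qquad\text{for all }x\in\Xf.
\]
The formula has one saturation for each nonempty independent set of
directions, and hence at most $\sum_{j=1}^m\binom qj$ saturations.
\end{theorem}

\begin{proof}
Let $P_j$ be the set defined by the bounds on $\pm v_1,\dots,\pm v_j$. All
projections are taken in the norm induced by $G$. We prove by induction on
$j$ that $R_{J,j}(y)$ is the projection $y^\star$ of $y$ onto
$D=P_j\cap(y+N_J)$ whenever $D\neq\emptyset$. The case $j=0$ is clear. If
$v_j\in E_J$, then $v_j^\top u$ is constant on $y+N_J$, so the $j$th bounds
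are redundant there.

Otherwise, $y'=R_{J,j-1}(y)$ is the projection of $y$ onto
$P_{j-1}\cap(y+N_J)$. We claim that $v_j^\top y^\star=\theta$. If $y'\in D$,
then $y^\star=y'$ and the claim holds. If $y'$ violates one of the $j$th
bounds, then $y^\star$ attains that bound. Indeed, a small move from
$y^\star$ toward $y'$ would otherwise stay in $D$ and reduce the cost.

Put $\tilde y=y+(\theta-v_j^\top y)w_{J,j}$. By the claim,
\[
y^\star\in D':=P_{j-1}\cap(\tilde y+N_{J\cup\{j\}})\subseteq D.
\]
The vector $w_{J,j}$ is $G$-orthogonal to $N_{J\cup\{j\}}$. On $D'$, the
squared distances to $y$ and to $\tilde y$ therefore differ by a constant.
Thus $y^\star$ is the projection of $\tilde y$ onto $D'$, and the induction
hypothesis gives \eqref{eq:rec}.

The same induction shows that the saturations in $R_{J,j}$ correspond to the
nonempty sets $I\subseteq\{1,\dots,j\}$ for which $I\cup J$ is independent.
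The first call accounts for $j\notin I$, the saturation $\sat_j$ for
$I=\{j\}$, and the second call for the remaining sets.
\end{proof}

Theorem~\ref{thm:qp} needs none of the independence, alignment, or
orthogonality assumptions of \cite[Thm.~6]{MCMA}. When all three hold, the
formula given there is shorter. The closed-loop guarantee of
\cite[Cor.~7]{MCMA} extends to both of our filters.

\begin{corollary}[Persistent feasibility]
Let $W$ resolve $V$, let $u_d$ be globally Lipschitz, and suppose that
$\varphi_W(s(x))\geq0$ on $\mathcal S$. If $\mathcal S$ is a polytope, it
suffices to check this at the vertices. Apply the filter \eqref{eq:rec}, or
the filter \eqref{eq:tri} if \eqref{eq:ss} holds. Then each
$x(0)\in\mathcal S$ gives a unique solution on $[0,\infty)$, and this
solution satisfies $x(t)\in\mathcal S$ and $u(t)\in\mathcal F(x(t))$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $\mathcal S\subseteq\Xf$. Vertices suffice
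because $\Xf$ is convex, being a projection of a polyhedron. The set of
infinite bounds does not depend on $x$. Each filter is therefore a finite
composition of affine maps, minima, and maxima applied to $(x,u_d(x))$. The
closed loop is globally Lipschitz and has unique complete solutions.

If $x\in\mathcal S$ and $\psi_{i,j}(x)=0$ with $j<r_i$, then
$\dot\psi_{i,j}=\psi_{i,j+1}\geq0$. The vector field thus lies in the tangent
cone of $\mathcal S$, and Nagumo's theorem \cite{Blanchini} gives invariance.
\end{proof}

\section{Examples}

The following cases lie outside the explicit tests and filters of
\cite{MCMA}.

\subsection{Aircraft with Actuator Limits}

The aircraft model in \cite[Sec.~VI-C]{MCMA} has inputs $(u_a,u_r)$ and
directions $[-0.947533,\ 0.319658]^\top$ and $[0,\ 1]^\top$. Separate aileron
and rudder limits add a third direction. With
$\eta=0.319658/0.947533$, the constraints take the form
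\[
u_a\in[l_1,g_1],\quad u_r\in[l_2,g_2],\quad u_a-\eta u_r\in[l_3,g_3].
\]
Condition \eqref{eq:ss} holds for $w_1=e_2$ and $w_2=e_1$. The sweep gives
\[
\hat l_2=\max\Big\{l_2,\frac{l_1-g_3}{\eta}\Big\},\quad
\hat g_2=\min\Big\{g_2,\frac{g_1-l_3}{\eta}\Big\}.
\]
The QP is feasible exactly when $l_1\leq g_1$, $l_3\leq g_3$, and
$\hat l_2\leq\hat g_2$. The filter \eqref{eq:tri} saturates the nominal
rudder command to $[\hat l_2,\hat g_2]$. It then saturates the nominal
aileron command to $[l_1,g_1]\cap[l_3+\eta u_r,g_3+\eta u_r]$.
Theorem~\ref{thm:qp} gives the QP optimizer for any weight with six
saturations.

\subsection{Pairwise Coupled Inputs}

Suppose each safety normal is parallel to some $e_i$ or $e_i\pm e_j$, as for
spacing constraints between vehicles on a line, and let $\mathcal U$ be a
box. The coupling graph, the relative degrees, and the gains are arbitrary.
Take $W=B_m$ and $w_j=e_j$. Then $W_j=\{e_j\}\cup\{e_j\pm e_i:i<j\}$, and
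\eqref{eq:ss} holds. We obtain an exact test with $O(m^3)$ updates, the same
order as octagon closure \cite{Mine}, and a filter with $m$ saturations.

\subsection{A Shared Budget}

In Example~\ref{ex:budget}, add the partial sums $p_j=e_1+\dots+e_j$ as
working directions. Take $w_j=e_j-e_{j+1}$ for $j<m$ and $w_m=e_m$. Then
$W_j=\{e_j,p_j\}$, and $p_j-e_j=p_{j-1}$ for $j\geq2$, so \eqref{eq:ss}
holds. The sweep has $2(m-1)$ updates, whereas a description by halfspaces
needs $2^m-1$ inequalities.

\section{Conclusion}

For constant normals and polyhedral inputs, an exact interval test along a
set of working directions exists precisely when every positive circuit
generates an opposite pair by chords. A fixed propagation of cubic size then
suffices. For almost every set of directions, the optimal size of such tests
has order $q^m$ in fixed dimension $m\geq2$. Supersolvable directions admit a
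filter with $m$ saturations, and nested saturations give the QP optimizer in
general.

We have not obtained a filter of polynomial size for every resolving set. Nor
do we extend the polynomial-size regional linear program of
\cite[Thm.~4]{MCMA}; the related problem of verifying control invariance of a
polytope given by inequalities is coNP-complete \cite{Villanueva}.

\end{document}
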